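# A Short Proof of the Local Regret Bound for Meta-D²AG

Claude

*Autonomous unpublished manuscript*

## Abstract

Online bilevel optimization has recently been used to learn causal graphs from non-stationary time series. The main guarantee for one such method, Meta-D²AG, is a local regret bound of $\mathcal O(m/w^2)$ over $m$ domains with window size $w$. The published proof analyzes the inner loop through a proximal Polyak-Łojasiewicz (PL) inequality, a linear convergence rate, and quadratic growth. We give a short, self-contained proof that needs none of these steps. The inner errors enter the algorithm with weight $1/w$, so they only have to be bounded, and Lipschitz continuity already bounds them. The theorem therefore holds for an arbitrary inner solver, under fewer assumptions, and with an explicit constant. We also cover the variant in which every lower-level value function in the window is approximated.

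## 1 Introduction

Continuous optimization is a standard approach to learning directed acyclic graphs (DAGs), both from independent samples [17] and from time series [14]. When the distribution of a time series shifts, the data can be split into domains that have some parameters in common. Gao et al. [5] developed this idea into Meta-D²AG, an online bilevel method with shared parameters at the upper level and private parameters for each domain at the lower level. Their main theorem [5, Theorem 4.1] bounds its local regret by $\mathcal O(m/w^2)$.

The apparent obstacle in proving this bound is that the lower-level problems are solved inexactly. The proof in [5, Appendix A.1] handles this in four steps. It converts an error bound into a proximal PL inequality using [10], derives a linear rate for the inner objective, converts that rate into a distance bound using [4], and chooses enough inner iterations to make the distance $\mathcal O(1/w)$.

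We show that all four steps can be removed. In equation 27 of [5], the two inner errors already carry a factor $1/w$, which is dropped on the way to equation 37 there. If this factor is kept, a constant bound on the errors suffices. Each error is the difference of two gradients of a Lipschitz function, so such a bound is immediate.

Our **contributions** are the following:

- We prove the regret bound from one triangle inequality and the fact that a gradient vanishes at a minimum. The proof has no inner-loop analysis and invokes no external convergence result.
- We account for two points left implicit in [5]: the private variables change as the window slides, and the first round needs an initialization convention.
- As a separate extension, we obtain the same rate when all $w$ value functions are approximated, using $\mathcal O(\log w)$ steps per inner solve.

## 2 Background and Related Work

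Throughout, $\|\cdot\|$ is the Euclidean norm and $f=\|\cdot\|_1$, in any dimension. For a step size $\eta>0$, the **proximal residual** at a point $z$ in a direction $d$ is

$$\mathcal P^f_\eta(z,d)=\frac1\eta\big(z-\operatorname{prox}_{\eta f}(z-\eta d)\big).$$

Here $\operatorname{prox}_{\eta f}$ applies the 1-Lipschitz map $t\mapsto\operatorname{sign}(t)\max\{|t|-\eta,0\}$ to each coordinate. Hence

$$\|\mathcal P^f_\eta(z,d)-\mathcal P^f_\eta(z,d')\|\le\|d-d'\|, \tag{1}$$

and the same holds for any nonnegative multiple of $f$.

**Local regret** was introduced by Hazan, Singh, and Zhang [7]. They obtained the rate $\mathcal O(m/w^2)$ for single-level problems by observing that the gradients of consecutive window averages differ by $\mathcal O(1/w)$. Hallak, Mertikopoulos, and Cevher [6] extended this argument to proximal residuals, and Ji, Pang, and Xu [8] to difference-of-convex compositions. The same argument underlies both the proof in [5] and ours. Our observation is that it also absorbs the inner errors.

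In **online bilevel optimization**, [16, 11, 2] bound window-averaged regret for hypergradient methods. Jia, Wang, and Chen [9] obtain an inverse-square dependence on the effective window size for a strongly convex lower level. These works concern other algorithms and regret measures, and they control the accuracy of the inner solutions. Meta-D²AG instead builds on the value-function penalty of Shen, Xiao, and Chen [15]. The only earlier proof of its regret bound that we know of is the one in [5].

## 3 Online Meta-Learning for Dynamic DAGs

We recall the setting of [5], largely in the notation of its appendix.

### 3.1 Problem Formulation

Let $x\in\mathbb R^p$ be the shared parameter and $y_j\in\mathbb R^q$ the private parameter of domain $j$. This domain has an upper-level loss $\ell_j(x,y)$, a lower-level loss $g_j(x,y)$, and an acyclicity function $h_j(x,y)$. Its value function is

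$$g_j^*(x)=\min_y\{g_j(x,y)+r(y)\},\qquad r=\lambda\|\cdot\|_1,\quad\lambda\ge0,$$

and $\mathcal Y_j(x)$ denotes the nonempty set of minimizers. Allowing $\lambda=0$ covers the unregularized lower level as well. For penalty weights $\gamma,\nu\ge0$, the penalized loss and its window average are

$$\varphi_j(x,y)=\ell_j(x,y)+\gamma\big(g_j(x,y)-g_j^*(x)\big)+\nu h_j(x,y),$$

$$S_i(z)=\frac1w\sum_{j=i-w+1}^{i}\varphi_j(x,y_j),\qquad z=(x,y_{i-w+1},\dots,y_i).$$

Indices $j\le0$ are padding. They stand either for copies of the first domain or for zero losses, which need no inner solve.

### 3.2 Penalty-based Proximal Gradient Descent

**Gradient Estimate.** An inner solver returns a point $\hat y_j$, and $\nabla_xg_j(x,\hat y_j)$ is used in place of $\nabla g_j^*(x)$. We write

$$e_j=\nabla g_j^*(x)-\nabla_xg_j(x,\hat y_j)$$

for the error, viewed as a vector whose private blocks are zero. The estimate $\widehat S_i$ defined in [5, equation 23] makes this substitution in the last two terms of $S_i=S_{i-1}+\varphi_i/w-\varphi_{i-w}/w$. That is,

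$$\nabla\widehat S_i=\nabla S_i+\frac\gamma w\,(e_i-e_{i-w}). \tag{2}$$

Exact inner minimization, as in line 6 of [5, Algorithm 1], is the case $e_j=0$.

**Iterates.** When a domain arrives, the oldest private block is discarded and the new block is initialized from its predecessor. We express this warm start by the linear map

$$\sigma(x,a_1,\dots,a_w)=(x,a_2,\dots,a_w,a_w),$$

which is the identity when $w=1$. Round $i\ge1$ starts at $z_i=\sigma u_{i-1}$. It repeats the update $z\leftarrow\operatorname{prox}_{\eta f}(z-\eta\nabla\widehat S_i(z))$ and stops at the first point $u_i$ with

$$\|\mathcal P^f_\eta(u_i,\nabla\widehat S_i(u_i))\|\le\delta/w. \tag{3}$$

The local regret is measured with exact gradients, before adaptation to the new domain:

$$\operatorname{Reg}_w(m)=\sum_{i=1}^m\|\mathcal P^f_\eta(z_i,\nabla S_i(z_i))\|^2 .$$

**Initialization.** We take $u_0$ to satisfy equation 3 for $i=0$, as [5, equation 26] implicitly does. With zero padding, $u_0=0$ is such a point. Remark 4.3 treats arbitrary starting points.

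## 4 Theoretical Results

**Convergence.** We divide the hypotheses of [5] into two groups, because our bound uses only the first.

**Assumption 1.** The functions $\ell_j,g_j,h_j$ are differentiable. Their gradients have norm at most $G$ at every $(x,y)$ where $x$ is a shared iterate and $y$ is an iterate of either loop or a point of $\mathcal Y_j(x)$.

**Assumption 2.** For all $j$ and $x$, the map $y\mapsto\nabla g_j(x,y)$ is $L_g$-Lipschitz. For some $\alpha\in(0,1/L_g]$ and $c>0$, the following error bound holds for all $j,x,y$:

$$\|\mathcal P^r_\alpha(y,\nabla_yg_j(x,y))\|\ge c\operatorname{dist}(y,\mathcal Y_j(x)).$$

Assumption 1 follows from the differentiability and Lipschitz continuity assumed in [5]. In Assumption 2, $\nabla g_j$ is the full gradient, as it is used in [5, equation 27]. The step size in the error bound affects only $c$, since $\|\mathcal P^r_\alpha\|\ge\min\{1,\eta/\alpha\}\|\mathcal P^r_\eta\|$ at the same arguments [1, Theorem 10.9].

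The definition of the regret presupposes that $\nabla g_j^*$ exists at the iterates. This is taken for granted in [5], and Appendix A.3 checks that Assumption 2 guarantees it.

**Theorem 4.1. Regret Bound.** *Let Assumption 1 hold and set $B=(1+2\gamma+\nu)G$. For every step size $\eta>0$ and every inner solver, the iterates of Section 3.2 satisfy*

$$\operatorname{Reg}_w(m)\le\big(\sqrt2\,\delta+6B\big)^2\,\frac m{w^2}.$$

This contains Theorem 4.1 of [5]. The entire proof is Appendix A.1.

**Remark 4.2.** The proof is unchanged for domain-dependent weights $\gamma_j\in[0,\gamma]$ and $\nu_j\in[0,\nu]$. It also applies to any proper closed convex regularizer of the form $f_0(x)+\sum_jf_1(y_j)$, whose proximal map is nonexpansive and acts blockwise.

**Remark 4.3.** We bound each round separately, so an arbitrary $u_0$ affects only the first term of the regret. Some convention for that term is necessary. For example, take scalar parameters, $\ell_j=h_j=0$ and $g_j=y^2/2$, and start from $x=\eta$ with zero private blocks. The first term then equals $1$ for every $w$, while $m/w^2\to0$ along $m=w$.

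**Approximating the Whole Window.** An implementation may approximate every value function in the window, replacing equation 2 by

$$\nabla\widehat S_i=\nabla S_i+\frac\gamma w\sum_{j=i-w+1}^ie_j. \tag{4}$$

The proof in [5] tracks two inner errors and does not treat this estimate. With $w$ errors, we do make use of Assumption 2.

**Corollary 4.4.** *Let Assumptions 1 and 2 hold, and run the algorithm with equation 4. If every inner solution satisfies $\operatorname{dist}(\hat y_j,\mathcal Y_j(x))\le K/w$, then*

$$\operatorname{Reg}_w(m)\le\big(\sqrt2\,\delta+4B+\gamma L_gK\big)^2\,\frac m{w^2}.$$

*The condition holds with $K=1/c$ after $T\ge1$ inner proximal gradient steps of size $\alpha$, provided that*

$$T\ge1+\log_{1+\kappa}\frac{(G+\lambda\sqrt q)^2w^2}{\kappa},\qquad\kappa=\frac{\alpha^2c^2}2 .$$

The proof is in Appendix A.2.

## 5 Conclusion

The regret bound for Meta-D²AG follows from the stopping rule and bounded gradients. Moving the window changes a fixed number of terms, each of weight $1/w$, and the inner errors are two more terms of this kind. Inner accuracy enters our analysis only when the whole window is approximated.

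**Limitations.** As in [5], the bound concerns the iterates that the algorithm returns. It does not assert that the loop in each round terminates, and inner accuracy may matter for termination. We do not revisit the separate identifiability result [5, Theorem A.1].

## A Technical Appendix

### A.1 Proof of the Regret Bound

Let $x$ be a shared iterate and $y^*\in\mathcal Y_j(x)$. The function $g_j(\cdot,y^*)+r(y^*)-g_j^*(\cdot)$ is nonnegative and vanishes at $x$, so its gradient there is zero. This gives the classical envelope identity (cf. [3])

$$\nabla g_j^*(x)=\nabla_xg_j(x,y^*). \tag{5}$$

By Assumption 1, it follows that $\|e_j\|\le2G$ and $\|\nabla\varphi_j\|\le B$ at the iterates.

Fix $i\ge1$. Write $u=u_{i-1}=(x,y_{i-w},\dots,y_{i-1})$ and $d=\nabla\widehat S_{i-1}(u)$, so that $z_i=\sigma u$. The vector $v=\nabla S_i(\sigma u)-\sigma\nabla S_{i-1}(u)$ vanishes except in its shared block and its last block, which are respectively

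$$\frac{\nabla_x\varphi_i(x,y_{i-1})-\nabla_x\varphi_{i-w}(x,y_{i-w})}w\quad\text{and}\quad\frac{\nabla_y\varphi_i(x,y_{i-1})-\nabla_y\varphi_{i-1}(x,y_{i-1})}w .$$

Thus $\|v\|\le4B/w$, and

$$\begin{aligned}
\|\mathcal P^f_\eta(z_i,\nabla S_i(z_i))\|
&\overset{(a)}\le\|\mathcal P^f_\eta(\sigma u,\sigma d)\|+\|v\|+\|\nabla S_{i-1}(u)-d\|\\
&\overset{(b)}\le\frac{\sqrt2\,\delta+4B}w+\|\nabla S_{i-1}(u)-d\|.
\end{aligned} \tag{6}$$

Here $(a)$ uses equation 1 and the fact that $\sigma$ fixes $\nabla S_{i-1}(u)-d$, whose private blocks are zero. For $(b)$, the residual acts coordinatewise, so $\mathcal P^f_\eta(\sigma u,\sigma d)=\sigma\mathcal P^f_\eta(u,d)$. Since $\sigma$ uses each block at most twice, this vector has norm at most $\sqrt2\,\delta/w$ by equation 3.

By equation 2, the last term of equation 6 is at most $4\gamma G/w\le2B/w$. Squaring and summing over $i=1,\dots,m$ proves Theorem 4.1. $\square$

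### A.2 Extension to the Whole Window

Equation 6 also holds for the estimate in equation 4, because its error again lies in the shared block. Apply equation 5 with a minimizer $y^*$ nearest to $\hat y_j$. This gives $\|e_j\|\le L_gK/w$, so the last term of equation 6 is at most $\gamma L_gK/w$. The regret bound in Corollary 4.4 follows.

For the iteration count we use the argument of Luo and Tseng [12], which works directly from the error bound. Fix $j$ and $x$, and let $y^0,y^1,\dots$ be the inner iterates. Set

$$F=g_j(x,\cdot)+r,\qquad\Delta_t=F(y^t)-g_j^*(x),\qquad\rho_t=\|y^t-y^{t+1}\|/\alpha,$$

so that $\rho_t$ is the norm of the inner residual at $y^t$. The point $y^{t+1}$ minimizes the $(1/\alpha)$-strongly convex function

$$Q(y)=g_j(x,y^t)+\langle\nabla_yg_j(x,y^t),y-y^t\rangle+\frac{\|y-y^t\|^2}{2\alpha}+r(y).$$

Since $\alpha\le1/L_g$, we have $F(y)\le Q(y)\le F(y)+\|y-y^t\|^2/\alpha$. Therefore

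$$\kappa\Delta_{t+1}\overset{(a)}\le\frac\alpha2\rho_t^2\overset{(b)}\le\Delta_t-\Delta_{t+1}.$$

In $(a)$ we compare $Q(y^{t+1})$ with the value of $Q$ at a point of $\mathcal Y_j(x)$ nearest to $y^t$, which lies within $\rho_t/c$ of $y^t$. In $(b)$ we compare it with $Q(y^t)=F(y^t)$ and use strong convexity. Hence $\Delta_{t+1}\le\Delta_t/(1+\kappa)$, and

$$\rho_T^2\le\frac2\alpha\Delta_T\le\frac2\alpha(1+\kappa)^{1-T}\Delta_1\le\frac{(1+\kappa)^{1-T}}{\kappa}\rho_0^2 .$$

Soft thresholding moves each coordinate by at most $\alpha\lambda$, so $\rho_0\le G+\lambda\sqrt q$. The stated $T$ gives $\rho_T\le1/w$, and the error bound gives $\operatorname{dist}(y^T,\mathcal Y_j(x))\le1/(cw)$. $\square$

### A.3 Existence of the Gradients

We check that the regret is well defined under Assumption 2. Results of this kind appear in [13, 15].

Fix $x$ and $y\in\mathcal Y_j(x)$. For another point $x'$, let $s=\|x'-x\|$ and $\psi=g_j(x',\cdot)-g_j(x,\cdot)$. The mean value theorem in the first variable shows that $\psi$ is $L_gs$-Lipschitz, so $\|\nabla\psi(y)\|\le L_gs$. The inner residual vanishes at $(x,y)$, so by equation 1 its norm at $(x',y)$ is at most $L_gs$. The error bound then yields $y'\in\mathcal Y_j(x')$ with $\|y-y'\|\le L_gs/c$. Since $y$ is optimal at $x$,

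$$0\le g_j(x',y)+r(y)-g_j^*(x')\le\psi(y)-\psi(y')\le L_g^2s^2/c .$$

Thus $g_j^*$ differs from the differentiable function $g_j(\cdot,y)+r(y)$ by $\mathcal O(\|x'-x\|^2)$, and is differentiable at $x$. $\square$
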